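# Near-optimal policies from finite forecasts and a finite seed in finite-state nonstationary average cost Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonstationary Markov decision process (MDP) is specified by infinitely many numbers, yet each decision must be made after forecasting finitely many of them. Under average cost criteria, existing forecast-based methods assume ergodicity or reachability. We determine what is possible for arbitrary transition probabilities. Suppose that costs lie in $[0,1]$, that state and action sets are finite, and that the number $S_n$ of states in period $n$ does not tend to infinity. For each of the four standard average cost criteria, we give one algorithm with the following property. For every such MDP and every $\epsilon>0$, there is a finite seed from which the algorithm issues an $\epsilon$-optimal randomized history-dependent policy, fixing each period's decisions after finite data and finite computation. The seed depends on the MDP and cannot be dispensed with. The condition on $S_n$ is exact: if $S_n\to\infty$, however slowly, then every countable family of forecast rules fails on some deterministic MDP of that size. The method also approximates feasible countably infinite linear programs that add uniformly bounded, locally finite side constraints to the flow constraints of such an MDP.

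## 1 Introduction

In a nonstationary Markov decision process (MDP), costs and transition probabilities may change arbitrarily over time. In period $n=1,2,\ldots$ the system occupies a state $X_n$ in a finite set $\mathcal S_n$ with $S_n$ elements, and an action $A_n$ is chosen from a finite set $\mathcal A_n$. A cost $c_n(X_n,A_n)\in[0,1]$ is paid, and the system moves to $s'$ with probability $p_n(s'|X_n,A_n)$. The first state has law $\beta$. A policy $\pi$ may randomize and may use the whole history. With $\bar c_N=\frac1N\sum_{n\le N}c_n(X_n,A_n)$, the four standard average cost criteria are

$$J_1=\limsup_N E^\pi\bar c_N,\quad J_2=\liminf_N E^\pi\bar c_N,\quad J_3=E^\pi\limsup_N\bar c_N,\quad J_4=E^\pi\liminf_N\bar c_N .$$

For any one of these criteria $J$, we write $v=\inf_\pi J(\pi)$.

Ghate and Smith [7] identify the basic question about such models: can optimal behavior be approximated from finite forecasts of the data? For discounted costs they develop a countably infinite linear program (CILP) and a Simplex algorithm whose pivots use finite data. They leave average costs open, and point to the difficulty of formulating recurrence and communication for nonhomogeneous chains. This paper addresses their forecasting question for average costs, with no assumption on the transition probabilities.

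**Finite forecasts under discounting or ergodicity:** Discounting makes distant data unimportant. This underlies forecast horizon results [6] and infinite-dimensional Simplex methods [7, 11]. Without discounting, the forecast results known to us rely on the system forgetting its past, either through ergodicity [2, 8, 14] or through near reachability of state distributions [16]. Cao [5] derives optimality conditions, also for multi-class models, from a coupling property called confluencity. Recent work on nonstationary constrained MDPs [13] concerns the structure of optimal policies under finitely many total reward constraints.

**Obstacles when neither is assumed:** The merit of one irreversible decision can depend on the entire tail of the data. Some information beyond finite forecasts is therefore needed, and the question is whether a *finite* amount is enough. Supplying the first few decisions does not settle this. Infinitely many later decisions may each risk a small irreversible loss, and these losses can add up to total failure. Nor can the risks simply be avoided, because a good policy may have to take infinitely many of them. An algorithm must keep its losses summable without knowing how fast those of a good policy decay, or how long any transient lasts.

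**Contributions of this paper:** We prove that a finite amount of information, which we call a *seed*, suffices for $\epsilon$-optimality whenever $\liminf_n S_n<\infty$. This covers every MDP with a fixed finite state set and all four criteria. If $S_n\to\infty$, finite seeds do not suffice for all MDPs of that size. The positive result follows from a theorem on countably many expectation constraints, which also applies to a class of CILPs.

We do not give a way to find the seed, and we give no bound on the length of the forecasts. Section 6 shows that, already with three states, no finite list of seeds and no forecast bound fixed in advance can work. It also shows that $\epsilon$ cannot be zero for $J_1$.

The proof uses the seed to compute a partition of each state set into cells, between which every policy moves only finitely often. If the process is stopped when it changes cell, its optimality equations have only one bounded nonnegative solution per cell, up to scale. This solution can be computed from finite forecasts, and it prices irreversible risk. The main algorithm minimizes that risk in a sequence of finite linear programs.

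Several ingredients have antecedents. Lemma 3.1, which we use only as a tool, is a policy-uniform form of Blackwell's decomposition of a nonhomogeneous chain [4]. See Sonin [15] for its history and refinements, and [1, 3] for stationary controlled analogues. Weighting by a survival probability follows Doob's $h$-transform. Averaging staggered plans comes from Lin et al. [12]. The negative result adapts Kleene's tree [10] and its measure-theoretic form in [9].

## 2 Forecast rules and a CILP formulation

**Definition 2.1.** A *forecast rule* reads the data one period at a time. It issues, irrevocably and in order, the decision rules of periods $1,2,\ldots$, each after reading finitely many periods. It *stalls* if it issues only finitely many. A *seeded algorithm* is a program that takes a finite list of rational numbers, the *seed*, and then acts as a forecast rule, with finitely many operations before each issue.

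Operations are exact arithmetic and comparisons, so for rational data a seeded algorithm is a Turing machine. A forecast rule need not be computable. A seeded algorithm defines countably many forecast rules, one for each seed.

**Theorem 2.2.** *Let $J$ be any one of $J_1,\ldots,J_4$.*

*(i) There is a seeded algorithm with the following property. For every MDP with $\liminf_nS_n<\infty$ and every $\epsilon>0$, some seed makes it issue a policy $\pi$ with $J(\pi)\le v+\epsilon$.*

*(ii) Let $S_n\to\infty$. For every countable family of forecast rules, there is a deterministic MDP with $S_n$ states in period $n$, two actions and $v=0$, on which each rule either stalls or issues a policy with $J=1$.*

In particular, every MDP with computable rational data and $\liminf_nS_n<\infty$ has a computable $\epsilon$-optimal policy, because the seed can be written into the program.

We derive part (i) from a statement about linear constraints. For a history $\omega=(s_1,a_1,\ldots,s_n,a_n)$, let $y(\omega)$ be its probability under a policy. Then

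$$\sum_a y(s,a)=\beta(s),\qquad \sum_{a'}y(\omega,s',a')=y(\omega)\,p_n(s'|s_n,a_n),\qquad y\ge0. \tag{1}$$

Conversely, taking conditional probabilities turns any solution of (1) into a policy. Lotteries over policies, and policies that use private coins, satisfy (1). We therefore treat them as policies.

A *test* is a $[0,1]$-valued function $f_k$ of the states and actions in a finite window of periods $l_k,\ldots,m_k$. Its expectation is linear in $y$. We consider sequences of tests whose windows and value tables can each be read, or computed from the data, in finite time. The sequence is *locally finite* if $l_k$ is nondecreasing and unbounded.

**Theorem 2.3.** *There are two seeded algorithms such that the following holds for every MDP with $\liminf_nS_n<\infty$, every sequence of tests, every $z$ and every $\epsilon>0$.*

*(a) Suppose the sequence is locally finite and some policy has $Ef_k\le z$ for all $k$. Then some seed makes the first algorithm issue a policy with $Ef_k\le z+\epsilon$ for all $k$.*

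*(b) Suppose some policy has $Ef_k\le z$ for tests with arbitrarily large $l_k$. Then some seed makes the second algorithm issue a policy with $Ef_k\le z+\epsilon$ for tests with arbitrarily large $l_k$.*

Part (a) applies directly to hypernetwork flows of the kind studied in [7]. Consider the system

$$\sum_a x_1(s,a)=\beta(s),\qquad \sum_a x_{n+1}(s',a)=\sum_{s,a}p_n(s'|s,a)x_n(s,a),\qquad x\ge0, \tag{2}$$

$$\sum_{n=l_k}^{m_k}\sum_{s,a}g^k_n(s,a)\,x_n(s,a)\le b_k,\qquad k=1,2,\ldots \tag{3}$$

**Corollary 2.4.** *Suppose that $\liminf_nS_n<\infty$, that $l_k$ is nondecreasing and unbounded, and that $\sum_n\max_{s,a}|g^k_n(s,a)|\le1$ for every $k$. If (2)–(3) is feasible, then for every $\epsilon>0$ some seed makes a fixed algorithm produce, period by period, an $x$ that satisfies (2) exactly and every constraint (3) within $\epsilon$.*

*Proof.* A feasible $x$ gives the state-action probabilities of the Markov policy that chooses actions in proportion to $x_n(s,\cdot)$. We may assume $|b_k|\le1$. Apply Theorem 2.3(a), with $z=1/2$ and tolerance $\epsilon/4$, to the tests $f_k=\big(2-b_k+\sum_ng_n^k(X_n,A_n)\big)/4$. Output the state-action probabilities of the resulting policy. □

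The constraints (3) include per-period budgets and moving averages.

## 3 Harmonic sequences and cells

Throughout Sections 3–5 we assume $S\triangleq\liminf_nS_n<\infty$. We write $\|\cdot\|$ for the maximum norm and define

$$(T_nw)(s)=\max_a\sum_{s'}p_n(s'|s,a)w(s'),\qquad T_{n,m}=T_n\cdots T_{m-1}.$$

These maps are monotone and nonexpansive, and they send $[0,1]$-valued vectors to $[0,1]$-valued vectors.

A bounded sequence $u=(u_n)$ is *excessive* if $u_n\ge T_nu_{n+1}$ for all $n$, and *harmonic* if equality holds. A sequence given only for large $n$ is extended backward by $u_n=T_nu_{n+1}$. If $u$ is excessive, then $u_n(X_n)$ is a bounded supermartingale, and so converges almost surely. This holds under every policy and from every *start*, meaning an initial period and state. If $u$ is harmonic, a *greedy* policy, which always chooses a maximizing action, makes $u_n(X_n)$ a martingale.

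Let $H$ be the set of $[0,1]$-valued harmonic sequences. A diagonal argument gives the following fact.

**(C)** If $w_m\in[0,1]^{\mathcal S_m}$ is given for infinitely many $m$, then along a subsequence $T_{n,m}w_m$ converges for every $n$, and the limit is harmonic.

**Lemma 3.1.** *There are $r\le S$, numbers $\xi_1<\cdots<\xi_r$ and $u^*\in H$ with these properties.*

*(i) Under every policy and start, $u_n^*(X_n)\to\xi_Z$ almost surely for a random index $Z$. Each index has positive probability under some policy and start.*

*(ii) For every excessive $u$ there is $\hat u\in\mathbb R^r$ such that $u_n(X_n)\to\hat u(Z)$ almost surely under every policy and start.*

*Proof.* In Appendix A. □

It follows that one period nearly determines a harmonic sequence for all time.

**Lemma 3.2.** *For every $\delta>0$ there is $n_0$ such that*

$$\|u_n-u_n'\|\le\|u_{n_0}-u'_{n_0}\|+\delta\qquad\text{for all }n\text{ and all }u,u'\in H.$$

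*Proof.* In Appendix B. □

The next lemma turns such information into a computation. Like (C), it also holds when the transition probabilities sum to at most one.

**Lemma 3.3.** *Let $B$ be a closed rational box, possibly degenerate. Let $H(B)$ be the set of $[0,1]$-valued harmonic sequences $(u_n)_{n\ge n_0}$ with $u_{n_0}\in B$. Let $n\ge n_0$, and suppose that $\{u_n:u\in H(B)\}$ is nonempty with diameter less than a rational $\eta$. Given $n_0,B,n,\eta$, finite data and computation yield a vector within $\eta$ of every member of this set.*

*Proof.* In Appendix C. □

We now construct the cells. Choose a rational $\gamma>0$ with $\xi_{i+1}-\xi_i\ge6\gamma$ for all $i<r$. Choose rationals $\theta_i\in(\xi_i+2\gamma,\xi_{i+1}-2\gamma)$, and put $\theta_0=-\infty$ and $\theta_r=\infty$. Take $n_0$ from Lemma 3.2 with $\delta=\gamma/3$, and a rational box $B\ni u^*_{n_0}$ of diameter at most $\gamma/3$. These finitely many numbers go into the seed.

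For every $n\ge n_0$, the set in Lemma 3.3 has diameter at most $2\gamma/3$. We can therefore compute $\tilde u_n$ with $\|\tilde u_n-u_n^*\|\le\gamma$. The *cells*

$$\mathcal C_n^i=\{s\in\mathcal S_n:\theta_{i-1}<\tilde u_n(s)\le\theta_i\},\qquad i=1,\ldots,r,$$

partition $\mathcal S_n$, and

$$|u_n^*(s)-\xi_i|\le\gamma\quad\Longrightarrow\quad s\in\mathcal C_n^i. \tag{4}$$

By Lemma 3.1(i), under every policy and start, almost surely $X_n\in\mathcal C^Z_n$ for all large $n$.

## 4 The confined model

The seed determines $u^*$ only to the fixed accuracy $\gamma$. Errors of that size cannot be tolerated infinitely often. We now obtain a related sequence that can be computed to every accuracy.

The *confined model* is defined for $n\ge n_0$. It keeps $p_n(s'|s,a)$ when $s\in\mathcal C^i_n$ and $s'\in\mathcal C^i_{n+1}$ for the same $i$, and replaces it by zero otherwise. Its data can be computed from the seed and finite forecasts. Denote its operators by $\tilde T_n$ and $\tilde T_{n,m}$. Let $W_n(s)$ be the supremum, over policies starting from $(n,s)$, of the probability of never changing cell. For any sequence $h$, let $h^i_n$ equal $h_n$ on $\mathcal C_n^i$ and zero elsewhere.

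**Proposition 4.1.** *Let $M\ge n_0$. The $[0,1]$-valued solutions of $h_n=\tilde T_nh_{n+1}$, $n\ge M$, are exactly the sequences $\sum_i\lambda_iW^i$ with $\lambda\in[0,1]^r$.*

*Proof.* Let $h$ be a solution and fix $i$. The sequence $h^i$ need not be excessive in the original model, because the process can enter cell $i$ from outside. We repair this using $u^*$. The function $\psi(t)=t+\gamma-|t-\xi_i|$ is concave and nondecreasing, so $\psi(u^*)$ is excessive by Jensen's inequality. Put

$$u_n=\min\{u_n^*+\gamma h_n^i,\ \psi(u_n^*)\}.$$

We claim that $u$ is excessive.

- If $s\notin\mathcal C_n^i$, then (4) gives $\psi(u_n^*(s))<u_n^*(s)$. Hence $u_n(s)=\psi(u_n^*(s))\ge(T_n\psi(u^*_{n+1}))(s)\ge(T_nu_{n+1})(s)$.
- If $s\in\mathcal C_n^i$, then $\sum_{s'}p_n(s'|s,a)h^i_{n+1}(s')\le h_n^i(s)$ for every $a$. Both terms of the minimum are therefore at least $(T_nu_{n+1})(s)$.

This proves the claim.

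Now $u_n-u_n^*=\min\{\gamma h_n^i,\gamma-|u_n^*-\xi_i|\}$. Since $h\le1$, this differs from $\gamma h^i_n$ by at most $|u_n^*-\xi_i|$. By Lemma 3.1(ii), almost surely on $\{Z=i\}$,

$$h_n(X_n)\to\lambda_i\triangleq(\hat u(i)-\xi_i)/\gamma .$$

The constant $\lambda_i$ does not depend on the policy or the start, and it lies in $[0,1]$ by Lemma 3.1(i).

Start from $s\in\mathcal C_n^i$. The process $h_t(X_t)\mathbf 1\{\text{no change of cell up to }t\}$ is a bounded supermartingale under every policy. It is a martingale under a policy that is greedy for $h$ in the confined model. Its limit is $\lambda_i\mathbf 1\{\text{no change ever}\}$. Hence $h_n(s)=\lambda_iW_n(s)$, and every solution has the stated form.

For the converse, the decreasing limit $\bar W_n=\lim_m\tilde T_{n,m}\mathbf 1$ is a solution, and $\bar W\ge W$. The first part gives $\bar W\le W$. So $W$ is a solution. The confined model has no transitions between cells, so multiplying $W$ by a nonnegative constant on each cell preserves the equations. □

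Fix a rational $\epsilon\in(0,1/4)$ and a reference policy $\pi^*$. For every sufficiently large $M$,

$$P^{\pi^*}(\text{some change of cell after period }M)\le\epsilon, \tag{5}$$

and each $\mathcal C_M^i$ contains a state $s_i$ with $W_M(s_i)\ge1-\epsilon$. To see the second assertion, take a policy and start with $P(Z=i)>0$. Then $E[1-W_M(X_M)]$ is at most the probability of a change after $M$, which tends to zero, while $P(X_M\in\mathcal C_M^i)\to P(Z=i)$.

Add such $M,s_1,\ldots,s_r$ and $\epsilon$ to the seed. From now on, let

$$h=\sum_i\frac{1-\epsilon}{W_M(s_i)}\,W^i,\qquad\text{so that}\qquad(1-\epsilon)W\le h\le W. \tag{6}$$

For $M\le n<m$, define

$$D(n,m)=\max_{w\in[0,1]^{\mathcal S_m}}\ \min_{\lambda\in[0,2]^r}\Big\|\tilde T_{n,m}w-\sum_i\lambda_ih_n^i\Big\| .$$

**Lemma 4.2.** *Each $h_n$ and each $D(n,m)$ can be computed to any prescribed accuracy from the seed and finite data. For each $n$, $D(n,m)\to0$ as $m\to\infty$.*

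*Proof.* By Proposition 4.1, $h$ is the only $[0,1]$-valued harmonic sequence of the confined model with $h_M(s_i)=1-\epsilon$ for all $i$. Lemma 3.3 therefore applies to that model for every rational $\eta>0$. The norm defining $D$ is Lipschitz in $w$, $\lambda$ and $h_n$ with constants at most 2, so $D$ can be approximated on finite grids.

If $D(n,m)$ did not tend to zero, (C) would give a $[0,1]$-valued solution whose $n$th term is not $\sum_i\lambda_ih^i_n$ for any $\lambda\in[0,2]^r$. This contradicts Proposition 4.1 and (6). □

Call a trajectory *retained* in period $n\ge M$ if it has stayed in one cell during periods $M,\ldots,n$. Define the *reserve* of a policy by

$$\rho_n^i(\pi)=E^\pi[h_n^i(X_n);\text{ retained in period }n],\qquad\rho_n(\pi)=\sum_i\rho^i_n(\pi).$$

Each $\rho^i_n(\pi)$ is nonincreasing in $n$, is linear in $y$, and depends only on the decisions before period $n$. Greedy actions keep it constant. These actions appear only in proofs, and the algorithms never need to find them. By (5) and (6),

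$$1\ge\rho_n(\pi^*)\ge(1-\epsilon)^2\ge1-2\epsilon\qquad\text{for all }n\ge M. \tag{7}$$

The next lemma shows that any policy with enough reserve can rejoin $\pi^*$. The error in the tests is of order $\epsilon$, but the extra loss of reserve is arbitrarily small. This is what allows the lemma to be used infinitely often.

**Lemma 4.3.** *Let $\pi$ agree with $\pi^*$ before period $M$. Let $M\le n<n'$, $\rho_n(\pi)\ge1-3\epsilon$ and $D(n,n')\le\eta$. Then some policy $\sigma$ agrees with $\pi$ before period $n$ and satisfies*

$$\rho_m(\sigma)\ge\rho_n(\pi)-\big(\rho_n(\pi^*)-\rho_m(\pi^*)\big)-2\eta\qquad\text{for all }m\ge n', \tag{8}$$

$$E^\sigma f\le E^{\pi^*}f+7\epsilon+2\eta\qquad\text{for every test }f\text{ whose window starts at or after }n'. \tag{9}$$

*Proof.* Let $\tau_i=\min\{\rho_n^i(\pi),\rho_n^i(\pi^*)\}$ and $\tau=\sum_i\tau_i$. Both terms of the minimum are at most $\rho_M^i(\pi^*)$. Hence

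$$\tau\ge\rho_n(\pi)+\rho_n(\pi^*)-\rho_M(\pi^*)\ge1-5\epsilon .$$

In period $n$, use an independent coin to *mark* a retained trajectory of $\pi$ in cell $i$ with probability $\tau_i/\rho_n^i(\pi)$, where $0/0=0$. Mark trajectories of $\pi^*$ likewise, with probability $\tau_i/\rho_n^i(\pi^*)$. Let $\nu$ and $\nu^*$ be the subprobability laws of $X_n$ on the marked trajectories. Then $\nu\cdot h_n^i=\nu^*\cdot h_n^i=\tau_i$ for every $i$.

Let $G$ be the event that a trajectory is marked and is still retained in period $n'$. Put $\mu^*(s)=P^{\pi^*}(G,X_{n'}=s)$. For $w\in[0,1]^{\mathcal S_{n'}}$, the definition of $D$ and $\|\nu-\nu^*\|_1\le2$ give

$$\mu^*\cdot w\le\nu^*\cdot\tilde T_{n,n'}w\le\nu\cdot\tilde T_{n,n'}w+2\eta .$$

The laws in period $n'$ that are attainable from $\nu$ in the confined model form a polytope $R$. Backward induction gives $\max_{\mu\in R}\mu\cdot w=\nu\cdot\tilde T_{n,n'}w$. By the minimax theorem, some $\mu\in R$ satisfies

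$$\sum_s(\mu^*(s)-\mu(s))^+=\max_{w\in[0,1]^{\mathcal S_{n'}}}(\mu^*-\mu)\cdot w\le2\eta. \tag{10}$$

Define $\sigma$ from period $n$ onward as follows. Unmarked trajectories use greedy actions. Marked trajectories use a policy that attains $\mu$. On $G\cap\{X_{n'}=s\}$, draw a fictitious history from the law of the $\pi^*$-history given $G$ and $X_{n'}=s$, and continue as $\pi^*$ would after that history. All remaining choices are arbitrary, including those in states with $\mu^*(s)=0$.

Let $g$ be any $[0,1]$-valued function of the trajectory from period $n'$ onward. When $\mu^*(s)>0$, both policies continue from $G\cap\{X_{n'}=s\}$ with the same law. So (10) gives

$$E^\sigma[g;G]\ge E^{\pi^*}[g;G]-2\eta. \tag{11}$$

First take $g=h_m(X_m)\mathbf 1\{\text{no change of cell during }n',\ldots,m\}$. The unmarked trajectories contribute at most $\rho_n(\pi^*)-\tau$ to $\rho_m(\pi^*)$. Therefore

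$$E^{\pi^*}[g;G]\ge\tau-\big(\rho_n(\pi^*)-\rho_m(\pi^*)\big). \tag{12}$$

Under $\sigma$, the unmarked trajectories contribute exactly $\rho_n(\pi)-\tau$ to $\rho_m(\sigma)$. Adding this to (11) and using (12) proves (8).

By (7) and (12), $P^{\pi^*}(G)\ge1-7\epsilon$. Taking $g=1-f$ in (11) now gives $E^\sigma(1-f)\ge E^{\pi^*}(1-f)-7\epsilon-2\eta$, which is (9). □

## 5 The algorithms

We prove Theorem 2.3 with a fixed multiple of $\epsilon$ in place of $\epsilon$, which is enough. Let $\pi^*$ be the policy in its hypothesis. Changing the decision rules of each period $n$ by at most $\epsilon2^{-n}$ in total variation changes every $Ef_k$ by at most $\epsilon$. After increasing $z$ by $\epsilon$, we may thus assume that $\pi^*$ uses rational probabilities.

The seed contains the items chosen in Sections 3 and 4, a rational $z'\in(z+8\epsilon,z+9\epsilon)$, and an integer $K\ge2/\epsilon$. It also contains the finitely many decision rules of $\pi^*$ that are used below.

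**Algorithm 1**

1. *Checkpoints.* Put $t_0=M$ and $\eta_j=\epsilon2^{-j}/6$. Given $t_j$, find $t_{j+1}>t_j$ such that $D(t_j,t_{j+1})\le\eta_j$, and such that $m_k<t_{j+1}$ whenever $l_k<t_j$.

2. *Staggered plans.* For $\kappa=0,\ldots,K-1$, let $\pi^\kappa$ agree with $\pi^*$ before period $t_\kappa$. For $j=\kappa,\kappa+K,\kappa+2K,\ldots$, extend it over periods $t_j,\ldots,t_{j+K}-1$ by a feasible solution, optimal within $\eta_j$, of the finite linear program
$$\max\ \rho_{t_{j+K}}\quad\text{subject to (1) and}\quad Ef_k\le z'\ \text{ whenever }t_{j+1}\le l_k<t_{j+K-1}. \tag{13}$$
The variables are the probabilities of histories shorter than $t_{j+K}$. Those of histories shorter than $t_j$ are already fixed.

3. *Output.* Once all $K$ plans cover period $n$, issue the period $n$ decision rule of the uniform lottery over $\pi^0,\ldots,\pi^{K-1}$.

Each checkpoint is found in finite time, by Lemma 4.2 and local finiteness. The tests in (13) end before $t_{j+K}$. To solve (13) within $\eta_j$, it suffices to approximate $h_{t_{j+K}}$ within $\eta_j/2$. The algorithm stalls if one of these programs is infeasible.

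**Lemma 5.1.** *Under the hypothesis of Theorem 2.3(a), and with the above seed, every program (13) is feasible.*

*Proof.* Fix $\kappa$. We prove by induction over $j=\kappa,\kappa+K,\ldots$ that

$$\rho_{t_j}(\pi^\kappa)\ge\rho_{t_j}(\pi^*)-3\sum_{i<j}\eta_i. \tag{14}$$

This is clear for $j=\kappa$. Suppose it holds for $j$. Since $3\sum_{i\ge0}\eta_i=\epsilon$, (7) gives $\rho_{t_j}(\pi^\kappa)\ge1-3\epsilon$. Apply Lemma 4.3 with $n=t_j$, $n'=t_{j+1}$ and $\eta=\eta_j$. By (9), $E^\sigma f_k\le z+8\epsilon<z'$ for every test in (13), so $\sigma$ is feasible. By (8), the solution chosen by the algorithm satisfies

$$\rho_{t_{j+K}}(\pi^\kappa)\ge\rho_{t_j}(\pi^\kappa)-\rho_{t_j}(\pi^*)+\rho_{t_{j+K}}(\pi^*)-3\eta_j .$$

This gives (14) for $j+K$. □

*Proof of Theorem 2.3(a).* By Lemma 5.1 the algorithm does not stall. Consider a test with $t_j\le l_k<t_{j+1}$. It ends before $t_{j+2}$. Let $\kappa$ be congruent to neither $j$ nor $j+1$ modulo $K$.

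If $\kappa\ge j+2$, then $\pi^\kappa$ follows $\pi^*$ until the test has ended, so $E^{\pi^\kappa}f_k\le z$. Otherwise $\kappa<j$, and the test is a constraint in one of the programs for $\pi^\kappa$, so $E^{\pi^\kappa}f_k\le z'$.

A test with $l_k<t_0$ ends before $t_1$, so it has $E^{\pi^\kappa}f_k\le z$ for every $\kappa\ge1$. Each test therefore exceeds $z'$ under at most two of the plans. The issued policy has $Ef_k\le z'+2/K\le z+10\epsilon$. □

**Algorithm 2**

1. Issue the decision rules of $\pi^*$ before period $M$, and put $t=M$.

2. Search over all tests with $l_k\ge t$ and all rational decision rules for periods $t,\ldots,m_k$. Interleave this search with ever more accurate evaluations of $h$. Stop when some extension is certified to have $Ef_k<z'$ and $\rho_{m_k+1}>1-3\epsilon$.

3. Issue these decision rules, put $t=m_k+1$, and return to Step 2.

*Proof of Theorem 2.3(b).* It suffices to show that Step 2 always terminates. When it begins, $\rho_t=1-3\epsilon+d$ for some $d>0$. Initially this follows from (7), and later from the preceding search.

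The sequence $\rho_n(\pi^*)$ converges, so some $n\ge t$ has $\rho_n(\pi^*)-\rho_m(\pi^*)<d/2$ for all $m\ge n$. Extend the issued rules greedily up to period $n$, which loses no reserve. Choose $n'$ with $D(n,n')\le\eta\triangleq\min\{d/4,\epsilon/2\}$, and then a test with $l_k\ge n'$ and $E^{\pi^*}f_k\le z$.

Lemma 4.3 gives an extension with $Ef_k\le z+8\epsilon<z'$ and $\rho_{m_k+1}>1-3\epsilon$. Both inequalities are strict, so they survive a small rational perturbation of the new decision rules. The search eventually certifies such an extension. □

*Proof of Theorem 2.2(i).* Choose a policy $\pi^*$ with $J(\pi^*)<z\triangleq v+\epsilon$.

For $J_1$ and $J_2$, use the locally finite tests

$$f_k=\frac1k\sum_{n=\lceil\sqrt k\rceil}^kc_n(X_n,A_n),\qquad\text{which satisfy}\qquad0\le\bar c_k-f_k\le k^{-1/2}.$$

For $J_1$, we have $E^{\pi^*}f_k\le z$ for all $k\ge k_0$. Put $k_0$ into the seed and apply Theorem 2.3(a) to these tests. For $J_2$, the inequality holds for infinitely many $k$, and Theorem 2.3(b) applies. In both cases the issued policy has $J\le v+2\epsilon$.

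For $J_4$, use the countably many tests

$$f_{n,m}=\min_{n^2\le N\le m}\frac1N\sum_{t=n}^Nc_t(X_t,A_t),\qquad m\ge n^2.$$

They satisfy $f_{n,m}\le\min_{n^2\le N\le m}\bar c_N\le f_{n,m}+1/n$. Let $I_n=\inf_{N\ge n^2}\bar c_N$. Under every policy, $EI_n$ increases to $J_4$. Since $E^{\pi^*}I_n<z$, every $n$ has an $m$ with $E^{\pi^*}f_{n,m}\le z$. Theorem 2.3(b) gives a policy with $EI_n\le z+\epsilon+1/n$ for infinitely many $n$. Hence $J_4\le v+2\epsilon$.

The criterion $J_3$ is reduced to $J_1$ in Appendix D. Rescaling $\epsilon$ completes the proof. □

## 6 Examples showing that the results are sharp

*Proof of Theorem 2.2(ii).* Choose periods $d_1<d_2<\cdots$, called forks, such that $S_n\ge2^k+1$ for all $n>d_k$. Up to period $d_1$, the state is the empty word. In periods $d_k<n\le d_{k+1}$, the states are the binary words of length $k$ and an absorbing trap. Any surplus states are unreachable. Words cost 0 and the trap costs 1.

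The actions are 0 and 1. At a fork the action is appended to the word, and in other periods the word is unchanged. The only exceptions are the moves to the trap defined next.

Assign each fork to one rule, so that every rule receives infinitely many forks. Suppose the data before period $t$ have been defined. Consider each fork $d_k<t$ that is not yet settled. If its rule has issued the decisions through period $d_k$ using only those data, *settle* the fork as follows. For each word $w$ of length $k-1$, let $b(w)$ be an action that, under this rule, carries at least half of the probability of state $w$ in period $d_k$. In period $t$, send every word that begins with some $wb(w)$ to the trap. This defines all the data by induction.

Call a word *good* if it avoids $b(w)$ at each of its positions whose fork is ever settled. There is an infinite good word, and following it costs nothing. So $v=0$.

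Now take a rule that does not stall. All of its forks are settled. Let $q_k$ be its probability of occupying a good word in period $d_k+1$. Then $q_k\le q_{k-1}$ for all $k$, and $q_k\le q_{k-1}/2$ at the rule's own forks. Hence $q_k\to0$. Every trajectory that reaches a word that is not good is eventually trapped. So $\bar c_N\to1$ almost surely, and all four criteria equal 1. □

The other qualifications in Theorem 2.2(i) are needed even for very small state sets.

**Proposition 6.1.**

*(i) For every finite family of forecast rules, there is a three-state MDP with $v=0$ on which each rule stalls or has cost at least $1/2$, under all four criteria.*

*(ii) For every countable family of forecast rules that never stall on three-state MDPs, there is such an MDP with $v=0$ on which each rule has cost 1, under all four criteria.*

*(iii) For every countable family of forecast rules, there is a two-state MDP that has a $J_1$-optimal policy, but on which no rule in the family issues one.*

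*Proof.* In Appendix E. □

By (i), the length of the seed cannot be bounded in terms of $S$ and $\epsilon$. By (ii), the algorithm must be allowed to stall on unsuitable seeds. Part (ii) also excludes any forecast bound that depends only on the seed and the period, because a rule with such a bound could issue a default decision on reaching it. By (iii), $\epsilon$ cannot be zero for $J_1$, even when the optimum is attained.

## 7 Conclusions and future work

With bounded costs and a fixed finite state set, an $\epsilon$-optimal average cost policy needs only finitely many bits of information beyond finite forecasts, whatever the transition probabilities. For state sets of varying size, this guarantee holds for all MDPs exactly when the sizes do not tend to infinity.

Several questions remain open. Our linear programs range over histories and are very large, so it would be useful to identify models in which seeds and checkpoints have explicit bounds. We also do not know whether the algorithm can be organized as a sequence of improving pivots, as in [7]. Finally, the proof relies on the state being observed and on there being a single decision maker. Partially observed models and stochastic games would need new arguments.

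## A Proof of Lemma 3.1

For an excessive $u$, let $U=\lim_nu_n(X_n)$. Let $L(u)$ be the union, over all policies and starts, of the supports of the laws of $U$.

We claim that $|L(u)|\le S$. Otherwise, take disjoint open neighborhoods of $S+1$ points of $L(u)$. Under some policy and start, $U$ lies in a given neighborhood with positive probability. So $u_n$ takes a value in that neighborhood for all large $n$. It follows that $S_n\ge S+1$ for all large $n$, a contradiction.

Choose an excessive $u^\circ$ that maximizes $r=|L(u^\circ)|$, and rescale it affinely into $[0,1]$. Write $L(u^\circ)=\{\xi_1<\cdots<\xi_r\}$, and define $Z$ by $U^\circ=\xi_Z$. Since $L(u^\circ)$ is finite, property (i) holds for $u^\circ$.

Let $u$ be excessive. Let $Q\subseteq L(u^\circ)\times L(u)$ consist of the values that $(U^\circ,U)$ takes with positive probability under some policy and start. Choose $\zeta>0$ such that $(a,b)\mapsto a+\zeta b$ is injective on the finite set $Q$. The sequence $u^\circ+\zeta u$ is excessive and has $|Q|$ limit values, so $|Q|\le r$. The set $Q$ also projects onto $L(u^\circ)$. It is therefore the graph of a function, which proves (ii).

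It remains to replace $u^\circ$ by a harmonic sequence. The vectors $T_{n,m}u_m^\circ$ are nonincreasing in $m$. Their limits $u_n^*$ form an element of $H$ with $u^*\le u^\circ$. Under any policy and start,

$$Eu_n^*(X_n)=\lim_mE(T_{n,m}u_m^\circ)(X_n)\ge\lim_mEu_m^\circ(X_m)=EU^\circ .$$

Thus $U^*\le U^\circ$ and $EU^*\ge EU^\circ$. So $U^*=U^\circ$ almost surely. □

## B Proof of Lemma 3.2

For $u\in H$, the supermartingale property and the greedy policy give $u_n(s)=\max_\pi E^\pi_{n,s}\hat u(Z)$. Hence

$$d(u,u')\triangleq\sup_n\|u_n-u_n'\|\le\|\hat u-\hat u'\| .$$

Since $\hat u\in[0,1]^r$, the set $H$ is totally bounded under $d$. Take a finite $\delta/5$-net in $H$.

By nonexpansiveness, $\|u_n-u_n'\|$ is nondecreasing in $n$. So some $n_0$ satisfies $d(e,e')\le\|e_{n_0}-e'_{n_0}\|+\delta/5$ for all pairs $e,e'$ in the net. For arbitrary $u,u'\in H$ with nearest net points $e,e'$,

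$$d(u,u')\le d(e,e')+\tfrac{2\delta}5\le\|e_{n_0}-e'_{n_0}\|+\tfrac{3\delta}5\le\|u_{n_0}-u'_{n_0}\|+\delta.\qquad\square$$

## C Proof of Lemma 3.3

For $m>n$, put

$$F_m=\{T_{n,m}w:\ w\in[0,1]^{\mathcal S_m},\ T_{n_0,m}w\in B\}.$$

Fixing a maximizing action at every state of periods $n_0,\ldots,m-1$ makes all the defining conditions linear. So $F_m$ is a finite union of polytopes described by finite data. Its diameter and one of its points can be found by finitely many linear programs.

The sets $F_m$ are compact and decreasing, and they contain $F=\{u_n:u\in H(B)\}$. By (C), their intersection is exactly $F$. Their diameters therefore converge to that of $F$. Increase $m$ until the diameter of $F_m$ is less than $\eta$, and return any point of $F_m$. □

## D Proof of Theorem 2.2(i) for $J_3$

Let $1/\epsilon$ be an integer. By monotone convergence, there are a policy $\pi^*$ and a period $L$ with $E^{\pi^*}\sup_{N\ge L}\bar c_N\le v+\epsilon$. Put $L$, $S$ and $\epsilon$ into the seed. Let $N_0=0$, and let $N_{j+1}$ be the least $N>2N_j$ with $S_{N+1}\le S$.

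Set $R_0=0$. For $N_j<N\le N_{j+1}$, define

$$\hat c_N=\frac1N\Big(N_jR_j+\sum_{n=N_j+1}^Nc_n(X_n,A_n)\Big),$$

and let $R_{j+1}$ be $\hat c_{N_{j+1}}$ rounded down to a multiple of $\epsilon$. Each block at least halves the inherited error, and rounding adds at most $\epsilon$. By induction, $0\le\bar c_N-\hat c_N\le2\epsilon$ for all $N$.

Let $Y_N=0$ for $N<L$. For $N\ge L$, let $Y_N$ be $\max_{L\le t\le N}\hat c_t$ rounded down to a multiple of $\epsilon$. Then $Y_N$ increases to a limit $Y_\infty$, and

$$Y_\infty\le\sup_{N\ge L}\bar c_N\le Y_\infty+3\epsilon .$$

Build an enlarged MDP as follows. For $N_j<n\le N_{j+1}$, its state consists of $R_j$, $Y_{N_j}$ and the history from $X_{N_j+1}$ to $X_n$. Its cost in period $n$ is $Y_n$, which is a function of this state and the action. Its data can be computed from finite forecasts. The histories of the two models determine each other, so their policies correspond.

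In each period $N_j+1$ with $j\ge1$, the enlarged MDP has at most $S(1+1/\epsilon)^2$ states. The result for $J_1$ therefore applies to it. Its criterion $J_1$ equals $EY_\infty$, whose infimum is at most $v+\epsilon$. We obtain a policy with $EY_\infty\le v+2\epsilon$, and hence with $J_3\le v+5\epsilon$. □

## E Proof of Proposition 6.1

In each part the data are defined by induction on the period, as in Section 6.

(i) The states are *wait* and *trap*, which cost 1, and *trial*, which costs 0. The process starts in wait, and may move from wait to trial in any period. The trap is absorbing. Trial leads to itself, except in designated periods, when it leads to the trap.

For each rule, designate the first period $t$, if there is one, with the following property: using only earlier data, the rule has issued decisions for periods before $t$ under which the process leaves wait with probability greater than $1/2$. Only finitely many periods are designated, so $v=0$. A rule with a designated period is trapped with probability greater than $1/2$. Any other rule either stalls or waits forever with probability at least $1/2$.

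(ii) There are two live states of cost 0 and an absorbing trap of cost 1. The process starts in a live state. Time is divided into rounds, and each rule is assigned infinitely many of them. The first action of a round selects one of the live states. The states then stay frozen until the assigned rule has issued its decisions through that first period. This must happen, since the rule does not stall on the MDP that stays frozen forever.

Next, a live state of largest probability under that rule is sent to the trap, and a new round begins. Always selecting the other state costs nothing, so $v=0$. Each rule loses at least half of its live probability in each of its rounds, so it is trapped almost surely.

(iii) The first action selects one of two absorbing states. Let $q$ be the probability of selecting state 1. Let $\chi_n=(-1)^k$ for $k!\le n<(k+1)!$, and put

$$c_n(1)=\tfrac12\big(1+\chi_n(1-\phi_n)\big),\qquad c_n(2)=\tfrac12(1-\chi_n\phi_n),$$

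where $\phi_n\in[0,1]$ converges to some $\phi$. For $n\ge2$, the expected cost is $\frac12(1+\chi_n(q-\phi_n))$. So $J_1=\frac12(1+|q-\phi|)$, and a policy is optimal exactly when $q=\phi$.

Let $\phi_n$ have $n$ decimal digits. Its $e$th digit is 2 if the $e$th rule, using only data before period $n$, has issued a value of $q$ whose $e$th digit is 1. Otherwise that digit is 1. Each digit is eventually constant, so $\phi_n$ converges. The limit has a unique decimal expansion, and it differs from every issued value of $q$. □
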